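# Adversarial Training Makes Over-Parameterized Students Specialize Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2021) observed that a student trained on adversarial examples labeled by its teacher aligns its nodes with the teacher's much faster than under standard training, and that robustness tracks this alignment. We prove both effects and show that the speedup is exponential. We consider over-parameterized ReLU students of any depth and data of any rank. Near a regular specialized solution, the adversarial loss is comparable to the squared specialization error, and adversarial SGD with a constant step size converges at a linear rate. Once a node in the last hidden layer has enough copies, SGD on noise-augmented data almost surely cannot do so: its error is not even summable. For two-layer networks with unit output weights, the equivalence of robustness and specialization is global, and the adversarial loss satisfies a Polyak–Łojasiewicz inequality whenever it is small, with polynomial constants independent of the student's width. This inequality is known to fail for the clean loss.

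## 1 Introduction

Adversarial training changes the features that a network learns. The teacher-student setting makes the change measurable, since the labels come from a network whose features are known.

In this setting, Yang et al. (2021) proved that a converged two-layer student *specializes* to the teacher within the subspace spanned by the data. Their experiments on deeper networks show that robustness is strongly correlated with specialization, and that adversarial training reaches in a few epochs a degree of specialization that standard training does not reach in hundreds. They suggest that adversarial examples fill in the directions missing from low-rank data, as added noise would also do. Their theorems assume that training has finished, so they do not address these dynamics.

There is a second obstacle to specialization, present even for full-rank data. Let two student nodes share a teacher node with preactivation $z$, and miss it by $\pm\delta$. The error is

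$$\tfrac12(z+\delta)_++\tfrac12(z-\delta)_+-z_+=\tfrac12(\delta-|z|)_+ .$$

A random input lands under this tent with probability of order $\delta$, so the clean loss has order $\delta^3$ (Zhou et al., 2021). This degeneracy slows gradient descent to a polynomial rate (Xu and Du, 2023). An adversary finds the top of the tent whenever its search region crosses $z=0$, so the adversarial loss has order $\delta^2$. We show that this mechanism governs whole networks.

**(1)** In deep networks, the adversarial loss is locally equivalent to the squared specialization error (Theorem 1).

**(2)** Adversarial SGD locally recovers every layer at a linear rate, with any number of duplicated nodes, and removes the influence of unspecialized nodes (Theorem 2). One data point can suffice.

**(3)** Noise augmentation cannot match this rate, even if each step uses the worst of $N$ random samples (Theorem 3).

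**(4)** For two-layer networks with unit output weights, small loss alone implies exponential convergence, with polynomial constants that are independent of width (Theorem 4).

The deep results are local and need an observability condition, which we verify for several classes of teachers.

## 2 Related Works

**Adversarial training.** Convergence of adversarial training (Madry et al., 2018) to small robust loss is known in the kernel regime (Gao et al., 2019; Zhang et al., 2020), where nodes do not specialize. Allen-Zhu and Li (2021) prove that it purifies two-layer features in a sparse coding model. Ma and Ying (2020) argue that robustness requires an active teacher, and Lee and Chung (2026) explain how adversarial distillation can fail. Melamed et al. (2023) prove that standard training on a subspace leaves adversarial directions. To our knowledge, no earlier result shows that an adversary turns polynomial convergence to a teacher into exponential convergence.

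**Teacher-student setting.** Tian (2020) derives lowest-layer specialization from small gradients by isolating the kinks of individual nodes. Kinks also underlie deep identifiability (Rolnick and Kording, 2020; Grillo and Montúfar, 2026), and we use them in Theorem 1. For over-parameterized two-layer students, Safran et al. (2021) show that the clean loss violates the Polyak–Łojasiewicz (PL) inequality. Zhou et al. (2021) obtain a width-independent $O(1/t)$ rate below a loss threshold, and Xu and Du (2023) obtain $\Theta(t^{-3})$ for one teacher node. Our descent direction in Theorem 4 is adapted from these two papers. Faster rates are known with a sparsity penalty (Chizat, 2022) or adaptive long steps (Davis et al., 2024).

**Nonsmooth optimization.** Combining an error bound with semismoothness is a known route to fast convergence (Charisopoulos and Davis, 2024). Our task is to establish such properties for the adversarial loss. Latorre et al. (2023) point out that the gradient at a worst-case example need not be a descent direction, so we track distance to the solution set in our analysis of SGD.

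## 3 Robustness and Specialization in Deep Students

### 3.1 Networks and attack regions

**Notation.** Let $\sigma(z)=\max(z,\alpha z)$ with $0\le\alpha<1$. The teacher $f^*$ and student $f_\theta$ map $\mathbb R^d$ to $\mathbb R^q$. Both are fully connected, with biases and $H$ hidden layers, and all student parameters are trained. Node $k$ has preactivation $z_k$, activation $a_k$ and incoming weights $w_k$, including its bias. Teacher quantities carry a star, and each $w_j^*$ is nonzero. Write $h(\theta,x)=f_\theta(x)-f^*(x)$.

The adversary searches a random polytope $A$, the convex hull of a fixed number of random points in a fixed bounded set. The *oracle-adversarial loss* is

$$\ell_A(\theta)=\tfrac12\max_{x\in A}\|h(\theta,x)\|^2,\qquad \mathcal L(\theta)=\mathbb E\,\ell_A(\theta).$$

We fix an open set $\Omega$ that is *covered*: each of its points has a neighborhood such that, for any two nonempty open subsets of that neighborhood, $A$ meets both with positive probability.

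For example, draw a point from any bounded data distribution and let $A$ be the $\ell_\infty$ ball of radius $\rho$ around it, as in the experiments of Yang et al. Alternatively, let $A$ be the chord between two independent uniform points of a ball in any norm. On a chord, exact maximization takes polynomial time at fixed depth. In both cases $\Omega$ can be the open $\rho$-neighborhood of the support of the data. The data may be low-rank or finite.

### 3.2 Specialized students

Designate each hidden student node either as a *copy* of a teacher node in the same layer or as *spare*. Every teacher node has at least one copy. Spare nodes model the unspecialized nodes of Yang et al.

Let $\phi_l(\theta,x)$ list the teacher's activations in layer $l$, the spare activations in layer $l$, and the constant $1$. Set $\phi_0=(x,1)$. Pad teacher weights with zeros, so that $z_j^*=w_j^*\cdot\phi_{l-1}$ for $j$ in layer $l$.

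Given scales $\lambda_i$ for the copies in the preceding layer, the *merged weight* $u_k$ of a student node has entry $\sum_{i\text{ copy of }j}\lambda_iw_{ki}$ at teacher node $j$. Its bias and spare entries are those of $w_k$. In the first layer, $u_k=w_k$.

Let $\mathcal M$ be the set of parameters for which there are positive scales with

$$u_k=\lambda_kw_j^*\ \text{ for each copy }k\text{ of }j,\qquad u_k=w_k^*\ \text{ for each output }k. \tag{1}$$

On $\mathcal M$, copies compute $\lambda_ka_j^*$, spare nodes feed only other spare nodes, and $f_\theta=f^*$ everywhere. The *specialization error* is $\delta(\theta)=\operatorname{dist}(\theta,\mathcal M)$.

**Definition 1 (Regularity).** Let $\theta^\circ\in\mathcal M$. A point $x\in\Omega$ is a *witness* for teacher node $j$ if $z_j^*(x)=0$, no other teacher or spare preactivation vanishes at $x$, $\nabla z_j^*(x)\ne0$, and

$$\sum_{k\in I}\lambda_k\frac{\partial f}{\partial a_k}(\theta^\circ,x)\ne0\quad\text{for every nonempty set }I\text{ of copies of }j. \tag{2}$$

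We call $\theta^\circ$ *regular* if, for each teacher node $j$ in each layer $l$, the vectors $\phi_{l-1}(\theta^\circ,x)$ at its witnesses span $(w_j^*)^\perp$, and the vectors $\phi_H(\theta^\circ,x)$, $x\in\Omega$, span their ambient space.

This is a deep analogue of Tian's requirement that teacher boundaries be observed. Below, $m_l$ and $s_l$ count teacher and spare nodes. "Almost every $\theta^\circ$" refers to the free parameters in (1).

**Proposition 1 (Regular solutions).** *The following hold for any numbers of copies.*

*(a) Let $H=1$. Suppose the teacher and spare boundaries are distinct hyperplanes meeting $\Omega$, and the fan-out weights satisfy (2). Then $\theta^\circ$ is regular.*

*(b) Let $\alpha>0$, and let $m_l$ and $m_l+s_l$ be nonincreasing and at most $d$. For almost every teacher whose preactivations each have a zero in $\Omega$, almost every $\theta^\circ$ is regular.*

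*(c) Let $\alpha=0$, $s_l=0$ and $m_{l+1}\le m_l/3$. Give the teacher independent $N(0,1/\text{fan-in})$ parameters. Let $\Omega$ be a single $\ell_\infty$ ball of fixed radius centered in $[0,1]^d$. With probability at least $1-C\sum_{l<H}e^{-cm_l}-o(1)$ as $d\to\infty$ at fixed widths, almost every $\theta^\circ$ is regular. Here $C,c>0$ are absolute.*

**Theorem 1 (Robustness is equivalent to specialization).** *If $\theta^\circ$ is regular, there are $c,C>0$ such that throughout a neighborhood of $\theta^\circ$,*

$$c\,\delta(\theta)^2\le\mathcal L(\theta)\le C\,\delta(\theta)^2.$$

See Appendix A.2 for the proof. In particular, the in-plane and out-of-plane weight errors $\epsilon_{\rm in},\epsilon_{\rm out}$ of Yang et al. are $O(\sqrt{\mathcal L})$ for first-layer copies. In every layer, a copy has normalized correlation $1-O(\mathcal L)$ with its teacher node, on any bounded distribution where that node is nonconstant.

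## 4 Training Dynamics in the Teacher-Student Setting

### 4.1 The adversarial update

Adversarial examples often lie exactly on kinks, so we must specify the gradient there. A *gate pattern* $\gamma$ assigns a slope in $\{\alpha,1\}$ to every hidden node of both networks. Freezing these slopes turns $h$ into a polynomial $h_\gamma(\theta,x)$ that is affine in $x$. The pattern is *consistent* with $(\theta,x)$ if $\gamma_kz_k=\sigma(z_k)$ at every node. In that case $h_\gamma(\theta,x)=h(\theta,x)$.

An *attack* is a measurable rule that maps $(\theta,A)$ to a point $x'\in A$ and a distribution over patterns consistent with $(\theta,x')$. Away from kinks there is only one such pattern. Set

$$g=\mathbb E_\gamma\nabla_\theta\tfrac12\|h_\gamma(\theta,x')\|^2,\qquad n=\mathbb E_\gamma\nabla_x\tfrac12\|h_\gamma(\theta,x')\|^2.$$

Adversarial SGD draws a fresh $A$ and updates $\theta\leftarrow\theta-\eta g$. This is the teacher-target training of Yang et al.

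The attack is *$\kappa$-effective* if $\mathbb E\|h(\theta,x')\|^2\ge2\kappa\mathcal L(\theta)$. It is *$\tau$-stationary* if $n$ is within $\tau\|h(\theta,x')\|$ of the outward normal cone $N_A(x')$. It is *exact* if it returns a maximizer and is $0$-stationary. Exact attacks exist, and every Clarke subgradient of $\ell_A$ is a convex combination of their updates (Lemma 1).

### 4.2 Why does adversarial training specialize quickly?

**Theorem 2 (Linear convergence at every layer).** *Let $\theta^\circ$ be regular and $\kappa\in(0,1]$. There are $c,C,\tau,\eta_0,r_0>0$ with the following property. Run adversarial SGD with a $\kappa$-effective, $\tau$-stationary attack and step size $0<\eta\le\eta_0$. If $\beta\in(0,1)$ and $\|\theta_0-\theta^\circ\|\le\beta r_0$, then with probability at least $1-\beta$ the iterates converge to a point of $\mathcal M$, and for all $t$,*

$$\delta(\theta_t)^2\le\frac2\beta(1-c\eta)^t\,\delta(\theta_0)^2,\qquad \sup_{x\in\mathbb R^d}\frac{\|f_{\theta_t}(x)-f^*(x)\|}{1+\|x\|}\le C\delta(\theta_t).$$

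*The same holds for SGD with arbitrary Clarke subgradients of $\ell_A$.*

See Appendix A.5 for the proof. The conclusion covers all inputs, including those outside the attack regions.

The usual proof of local convergence linearizes the network in $\theta$. That fails here, because the adversary selects the very inputs at which student and teacher gates disagree. We expand in $\theta$ and $x$ together, toward a nearby input at which every disputed gate has zero preactivation. Stationarity of the attack makes the term in $x$ negligible, and what remains shows that the update points toward $\mathcal M$.

### 4.3 Can noise replace the adversary?

Consider *sampled SGD*. At each step it draws $N$ inputs, each with law $\nu$ and independently of the past, and selects one by any measurable rule. It takes a gradient step on $\frac12\|h\|^2$ there, with any consistent gates and a deterministic step size $\eta_t\in(0,1)$. This includes standard training, noise augmentation, and training on the worst of $N$ random perturbations.

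Let $e$ be the number of copies in layer $H-1$ minus $m_{H-1}$, with $e=0$ if $H=1$.

**Theorem 3 (Sampling is slow).** *Let a teacher node $j$ in layer $H$ have at least $q+e+2$ copies. Suppose $\mathbb E_\nu\|x\|^2<\infty$ and $\nu\{|z_j^*(x)|\le s(1+\|x\|)\}\le Cs$ for all $s>0$. Then for almost every $\theta_0$, sampled SGD satisfies*

$$\Pr\Big[\theta_t\text{ converges to a point of }\mathcal M\ \text{ and }\ \sum_t\delta(\theta_t)<\infty\Big]=0.$$

See Appendix A.6 for the proof. The condition on $\nu$ holds for bounded data plus full-dimensional Gaussian or uniform noise, provided $z_j^*$ vanishes on no open set. For a two-layer network with one output, three copies suffice.

By Theorem 1, a sampled run that converges near a regular solution has $\sum_t\sqrt{\mathcal L(\theta_t)}=\infty$. Its adversarial loss is therefore not $O(t^{-2-\epsilon})$ for any $\epsilon>0$, whereas adversarial SGD makes it decay exponentially. Restoring the rank of the data does not account for the whole benefit of adversarial training.

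## 5 Two-Layer Students of Arbitrary Width

We now give explicit bounds and drop the prescribed assignment of nodes. Following Safran et al. (2021) and Xu and Du (2023), let

$$f^*(x)=\sum_{j=1}^m(w_j^*\cdot x)_+,\qquad f_W(x)=\sum_{k=1}^K(w_k\cdot x)_+,\qquad K\ge m.$$

The attack adds Gaussian noise to a data point $x$ and performs one exact line search:

$$A=\{y+tv:|t|\le1\},\qquad y=x+u,\qquad u,v\sim N(0,I_d)\text{ independent}.$$

This requires only sorting the $K+m$ kinks on the line. Other noise levels follow by rescaling $x$.

Let $\mathcal M_0$ consist of all $W$ with $w_k=\lambda_kw^*_{j(k)}$, for some assignment $j(\cdot)$ and some $\lambda_k\ge0$ with $\sum_{j(k)=j}\lambda_k=1$ for each $j$. Define

$$D(W)=\min_{\bar W\in\mathcal M_0}\sum_k\|w_k-\bar w_k\|.$$

Then $|f_W(x)-f^*(x)|\le D(W)\|x\|$ for every $x$.

**Assumption 1.** For some $\Lambda\ge\max(2,d,m)$:

- Teacher norms lie in $[1/\Lambda,\Lambda]$, and the angle between any two teacher weights has sine at least $1/\Lambda$.
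- Some unit vector $b$ has $b\cdot w_j^*\ge1/\Lambda$ for all $j$.
- $\mathbb E\|x\|^4\le\Lambda$, and $\Pr[|w\cdot x|\le1]\ge1/\Lambda$ for every unit vector $w$.

Centered Gaussian data of any rank qualify, and $m>d$ is allowed. Some condition like the second is necessary: if $\sum_jw_j^*=0$, negating all weights preserves $f^*$.

**Theorem 4 (Width-independent bounds).** *There is an absolute constant $a$ such that, under Assumption 1:*

*(a) For every $K\ge m$ and every $W$, $\ \Lambda^{-a}D(W)^2\le\mathcal L(W)\le\Lambda^aD(W)^2$.*

*(b) If $\mathcal L(W)\le\Lambda^{-a}$, every Clarke subgradient $g\in\partial\mathcal L(W)$ has $\|g\|^2\ge\Lambda^{-a}\mathcal L(W)$. Every solution of $\dot W\in-\partial\mathcal L(W)$ started at such a point satisfies $\mathcal L(W_t)\le e^{-t\Lambda^{-a}}\mathcal L(W_0)$.*

*(c) Let $K\le\Lambda$, and let $W_0$ be within $\beta\Lambda^{-a}$ of a point of $\mathcal M_0$ with all $\lambda_k\ge1/\Lambda$. With probability at least $1-\beta$, adversarial SGD with step size $\eta\le\Lambda^{-a}$ satisfies $D(W_t)^2\le(2K/\beta)(1-\eta\Lambda^{-a})^tD(W_0)^2$ for all $t$.*

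See Appendices A.7–A.9 for the proof. Any method that reaches the threshold in (b) can serve as a warm start. In the setting of Xu and Du, this gives a guarantee from random initialization.

**Corollary 1 (Random initialization).** *Let $m=1$, $\|w^*\|=1$, $x\sim N(0,I_d)$ and $d\ge C\log(K/\beta)$. From a suitably scaled Gaussian initialization, run $\operatorname{poly}(d,K,1/\beta)$ steps of gradient descent on the clean population loss, followed by $\operatorname{poly}(d,K)\log(1/\epsilon)$ steps of adversarial SGD. Then $D(W)\le\epsilon$ with probability at least $1-2\beta$.*

For $K\ge2$, randomly initialized gradient flow on the clean loss retains loss $\Omega(t^{-3})$ (Xu and Du, 2023).

## 6 Conclusion and Future Work

Duplicated student nodes leave errors in thin regions around the teacher's boundaries. Random samples visit these regions less and less often as training proceeds, while an adversary keeps finding them. This makes the adversarial loss a faithful measure of specialization and restores linear convergence.

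Reaching the local regime from random initialization remains open for deep students, and the constants in Theorems 1 and 2 are not explicit. Those theorems do not treat solutions containing groups of nodes that cancel each other. We also do not show that PGD with a fixed step size meets our conditions on the attack.

## References

- Allen-Zhu, Z. and Li, Y. (2021). Feature purification: How adversarial training performs robust deep learning. *FOCS*.
- Bolte, J., Le, T. and Pauwels, E. (2023). Subgradient sampling for nonsmooth nonconvex minimization. arXiv:2202.13744.
- Charisopoulos, V. and Davis, D. (2024). A superlinearly convergent subgradient method for sharp semismooth problems. *Math. Oper. Res.*
- Chizat, L. (2022). Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.*
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- Davis, D., Drusvyatskiy, D. and Jiang, L. (2024). Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint.
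- Gao, R. et al. (2019). Convergence of adversarial training in overparametrized neural networks. arXiv:1906.07916.
- Grillo, M. and Montúfar, G. (2026). Most ReLU networks admit identifiable parameters. arXiv:2605.03601.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Latorre, F. et al. (2023). Finding actual descent directions for adversarial training. *ICLR*.
- Lee, H. and Chung, H. W. (2026). Toward understanding adversarial distillation: Why robust teachers fail. arXiv:2605.21999.
- Ma, C. and Ying, L. (2020). Achieving adversarial robustness requires an active teacher. arXiv:2012.07233.
- Madry, A. et al. (2018). Towards deep learning models resistant to adversarial attacks. *ICLR*.
- Melamed, O., Yehudai, G. and Vardi, G. (2023). Adversarial examples exist in two-layer ReLU networks for low dimensional linear subspaces. *NeurIPS*.
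- Rolnick, D. and Kording, K. (2020). Reverse-engineering deep ReLU networks. *ICML*.
- Safran, I., Yehudai, G. and Shamir, O. (2021). The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. *COLT*.
- Tian, Y. (2020). Student specialization in deep rectified networks with finite width and input dimension. *ICML*.
- Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.*
- Xu, W. and Du, S. S. (2023). Over-parameterization exponentially slows down gradient descent for learning a single neuron. *COLT*.
- Yang, Z., Chen, Z., Cai, T., Chen, X., Li, B. and Tian, Y. (2021). Understanding robustness in teacher-student setting: A new perspective. *AISTATS*.
- Zhang, Y. et al. (2020). Over-parameterized adversarial training: An analysis overcoming the curse of dimensionality. arXiv:2002.06668.
- Zhou, M., Ge, R. and Jin, C. (2021). A local convergence theory for mildly over-parameterized two-layer neural network. *COLT*.

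## A Proofs

Equation (1) determines $\lambda_k=u_k\cdot w_j^*/\|w_j^*\|^2$ recursively as a polynomial in $\theta$. Hence $\mathcal M$ is closed near each of its points, and the scales there are bounded above and away from zero. For $\theta$ and $\bar\theta\in\mathcal M$ near such a point, induction over layers gives

$$|z_k(\theta,x)-\lambda_k(\bar\theta)z_j^*(x)|+\|h(\theta,x)\|\le C\|\theta-\bar\theta\|(1+\|x\|) \tag{3}$$

for every copy $k$ of $j$. In A.2–A.6, constants may depend on that point, the networks and the distributions.

### A.1 Lemma 1

**Lemma 1.** *Every element of $\partial\ell_A(\theta)$ is a convex combination of updates of exact attacks.*

*Proof.* The function $\ell_A$ is locally Lipschitz and semialgebraic, so it is $C^1$ outside a closed null set. Take $\theta$ outside this set, and let $x'$ be a maximizer. The pair $(\theta,x')$ minimizes $\ell_A(\theta)-\frac12\|h(\theta,x)\|^2$ subject to $x\in A$. Clarke's necessary condition gives

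$$(\nabla\ell_A(\theta),n)\in\partial\big(\tfrac12\|h\|^2\big)(\theta,x')\quad\text{for some }n\in N_A(x').$$

The sets on which the various patterns are consistent form a finite closed semialgebraic cover. So this subdifferential lies in the convex hull of the gradients of $\frac12\|h_\gamma\|^2$ over consistent $\gamma$, and $\nabla\ell_A(\theta)$ is an exact update.

Maximality, consistency and membership in the normal cone all pass to limits. Finally, $\partial\ell_A(\theta)$ is the convex hull of limits of gradients taken outside any fixed null set (Clarke, 1983, Theorem 2.5.1). ∎

### A.2 Theorem 1

*Proof.* The upper bound follows from (3). We prove the lower bound in three steps.

**Test segments.** For each teacher node $j$, choose witnesses whose vectors $\phi_{l-1}$ form a basis of $(w_j^*)^\perp$. Surround each by a ball $U\subset\Omega$ on which the covering property holds. Take these balls, and a neighborhood of $\theta^\circ$, small enough that:

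- On $U$, all nodes other than $j$ and its copies have fixed nonzero signs.
- Any choice of one zero of $z_j^*$ from each ball still gives a basis of $(w_j^*)^\perp$, with uniformly bounded inverse.

Choose open subsets of $U$ on which $z_j^*<-c_0$ and $z_j^*>c_0$, for some $c_0>0$. Also choose finitely many small balls in $\Omega$ such that one point from each gives a basis of vectors $\phi_H$, with uniformly bounded inverse.

There is $p>0$ such that $A$ meets any one of the chosen pairs, or any one of the last balls, with probability at least $p$. Put $\epsilon=2\sqrt{\mathcal L(\theta)/p}$. By Markov's inequality, $\max_A\|h\|>\epsilon$ has probability at most $p/2$. Since $A$ is convex, each pair is joined by a segment on which $\|h\|\le\epsilon$. Each of the last balls contains a point with $\|h\|\le\epsilon$.

**Copies nearly vanish on the boundary.** Parametrize such a segment by $t=z_j^*\in[-c_0,c_0]$. A copy $k$ has $z_k=\beta_k(t-t_k)$, where $\beta_k\to\lambda_k(\theta^\circ)$ and $t_k\to0$ as $\theta\to\theta^\circ$, uniformly over the segments. All other gates are fixed, so

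$$h(t)=b_0+b_1t+\sum_kc_k(t-t_k)_+-c^*t_+,\qquad c_k=(1-\alpha)\beta_k\frac{\partial f}{\partial a_k}.$$

At $\theta^\circ$ we have $h=0$, hence $b_1=0$ and $\sum_kc_k=c^*$. By (2) and complementation, every nonempty proper subfamily of the coefficients $c_k,-c^*$ then has nonzero sum.

Between consecutive distinct knots, the slope of $h$ is $b_1$ plus such a sum. Near $\theta^\circ$, its norm is therefore bounded below. Since $\|h\|\le\epsilon$, every gap between knots is $O(\epsilon)$. As $0$ is a knot, every copy satisfies $z_k=O(\epsilon)$ at the point $t=0$.

**Correcting the layers.** Suppose that changes of size $O(\epsilon)$ have enforced (1) below layer $l$. They alter preactivations on bounded sets by $O(\epsilon)$. For a copy $k$ of $j$ in layer $l$, the preactivation is now $u_k\cdot\phi_{l-1}$, and it is $O(\epsilon)$ at the boundary points just found. The basis property gives $u_k=\lambda_kw_j^*+O(\epsilon)$, with $\lambda_k$ close to $\lambda_k(\theta^\circ)>0$.

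The linear map $w_k\mapsto u_k$ has a bounded right inverse, so a change of size $O(\epsilon)$ enforces (1) in layer $l$. Incoming weights of spare nodes are left unchanged.

At an output, $(u_k-w_k^*)\cdot\phi_H=O(\epsilon)$ on a basis, and the same correction applies. We have reached $\mathcal M$, so $\delta(\theta)\le C\epsilon$. ∎

### A.3 Lemma 2

**Lemma 2 (Stationary examples point toward $\mathcal M$).** *For each $A$ there is $\mu_A\in(0,1]$, measurable in $A$, with the following property. For $\theta$ and $\bar\theta\in\mathcal M$ near $\theta^\circ$, put $\Delta=\theta-\bar\theta$ and $\delta=\|\Delta\|$. Every $\tau$-stationary attack satisfies*

$$\big|\langle g,\Delta\rangle-\|h(\theta,x')\|^2\big|\le C\delta^2\min\{1,(\delta+\tau)/\mu_A\}.$$

*Proof.* By (3), $\|h\|$ and $\|g\|$ are $O(\delta)$, which gives the bound $C\delta^2$. We may therefore assume that $\delta/\mu_A$ is below a small constant.

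**Moving the input.** Let $J$ be the set of teacher nodes with $|z_j^*(x')|\le C_1\delta$. For large enough $C_1$, (3) shows that each $j\notin J$ has the same strict sign at $x'$ as all its copies.

Let $F$ be the smallest face of $A$ containing $x'$. Choose signs $s_j$ with $s_jz_j^*(x')\ge0$, and define

$$P=\{x\in F:s_jz_j^*(x)\ge0\text{ for all }j\},\qquad \psi=\sum_{j\in J}s_jz_j^*.$$

By induction over layers, $P$ is a polytope on which every $z_j^*$ is affine. Thus $\psi$ is affine and nonnegative on $P$, and $\psi(x')\le C\delta$.

We use an elementary case of Hoffman's (1952) bound. Let $\mu_A$ be the minimum of $1$ and all positive values of $\psi$ at vertices of $P$, over the finitely many choices of $F,s,J$. It is a semialgebraic function of the points generating $A$.

Write $x'$ as a convex combination of vertices of $P$. Those with $\psi>0$ have total weight at most $C\delta/\mu_A<1$. Deleting them and renormalizing gives $x_0\in P$ with

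$$z_j^*(x_0)=0\ \ (j\in J),\qquad \|x'-x_0\|\le C\delta/\mu_A.$$

**Freezing the gates.** Let $\gamma$ be consistent with $(\theta,x')$. Its slopes on teacher nodes and copies are also consistent with $(\bar\theta,x_0)$. Indeed, for $j\in J$ these preactivations vanish, and for $j\notin J$ they weakly keep their signs. Spare nodes have no path to the output at $\bar\theta$. Hence $h_\gamma(\bar\theta,x_0)=0$.

Since $h_\gamma$ is affine in $x$, Taylor's formula at $(\theta,x')$ gives

$$h(\theta,x')=\partial_\theta h_\gamma\,\Delta+\partial_xh_\gamma\,(x'-x_0)+O(\delta^2/\mu_A).$$

Take the inner product with $h(\theta,x')$ and average over $\gamma$:

$$\|h(\theta,x')\|^2=\langle g,\Delta\rangle+\langle n,x'-x_0\rangle+O(\delta^3/\mu_A).$$

Because $x'$ lies in the relative interior of $F$, the cone $N_A(x')$ is orthogonal to $x'-x_0$. The middle term is therefore $O(\tau\delta^2/\mu_A)$. ∎

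### A.4 Lemma 3

The next statement is a standard supermartingale argument.

**Lemma 3.** *Let $\theta^\circ$ belong to a set $\mathcal S$, and let $\delta$ denote distance to $\mathcal S$. Suppose every $\theta$ within distance $r$ of $\theta^\circ$ has a nearest point $\bar\theta\in\mathcal S$ with*

$$\mathbb E\langle g,\theta-\bar\theta\rangle\ge c\,\delta(\theta)^2,\qquad \mathbb E\|g\|^2\le C^2\delta(\theta)^2,$$

*where $0<c\le C$. Let $0<\eta<c/C^2$ and $\|\theta_0-\theta^\circ\|\le\beta cr/(8C)$. With probability at least $1-\beta$, SGD stays in this ball, converges, and satisfies $\delta(\theta_t)^2\le(2/\beta)(1-c\eta)^t\delta(\theta_0)^2$ for all $t$.*

*Proof.* Inside the ball,

$$\mathbb E\,\delta(\theta-\eta g)^2\le\mathbb E\|\theta-\eta g-\bar\theta\|^2\le(1-c\eta)\delta(\theta)^2.$$

Let $T$ be the exit time. Then $(1-c\eta)^{-t}\delta(\theta_t)^2\mathbf 1_{t\le T}$ is a nonnegative supermartingale. It ever exceeds $2\delta(\theta_0)^2/\beta$ with probability at most $\beta/2$. Moreover,

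$$\mathbb E\sum_{t<T}\eta\|g_t\|\le\eta C\sum_t(1-c\eta)^{t/2}\delta(\theta_0)\le\frac{2C}{c}\delta(\theta_0).$$

Exiting requires path length at least $r/2$, so it has probability at most $\beta/2$. Finite path length gives convergence. ∎

### A.5 Theorem 2

*Proof.* Apply Lemma 2 with $\bar\theta$ a nearest point of $\mathcal M$. Effectiveness and Theorem 1 give

$$\mathbb E\langle g,\theta-\bar\theta\rangle\ge\delta^2\Big(2\kappa c-C\,\mathbb E\min\{1,(\delta+\tau)/\mu_A\}\Big).$$

By dominated convergence, the last expectation tends to zero with $\delta+\tau$. For small $\tau$ and a small neighborhood, the right side is at least $\kappa c\delta^2$. Also $\|g\|\le C\delta$. Lemma 3 and (3) give the conclusions.

For exact attacks, the pointwise bounds on $\langle g,\theta-\bar\theta\rangle$ and $\|g\|$ survive convex combinations. Lemma 1 thus covers Clarke subgradients. ∎

### A.6 Theorem 3

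*Proof.* For each copy $k$ of $j$, stack its incoming and outgoing weights into $p_k=(w_k,v_k)$. Let $P(\theta)$ be the matrix with these columns. It has at least $q+e+2$ rows and columns, so

$$Z=\{\theta:\operatorname{rank}P(\theta)\le q+e+1\}$$

is a null set. On $\mathcal M$, all these $w_k$ lie in the preimage of a line under the merging map, whose kernel has dimension $e$. Hence $\mathcal M\subset Z$.

**The iterates avoid $Z$.** Fix an input $x$ and a pattern $\gamma$. The update $\theta\mapsto\theta-\eta\nabla_\theta\frac12\|h_\gamma\|^2$ is polynomial. At the point where the output bias is $f^*(x)$ and all other parameters vanish, its Jacobian determinant is $(1-\eta)^q\ne0$. It is therefore a local diffeomorphism almost everywhere, and preimages of null sets are null.

For a fixed sample sequence there are countably many finite sequences of selections and patterns. By Fubini's theorem, for almost every $\theta_0$, almost surely no iterate lies in $Z$.

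**A fast limit also avoids $Z$.** Let $B_t$ be the event that, at one of the inputs $x_{t,1},\dots,x_{t,N}$, the copies of $j$ fail to share a strict sign. Put

$$Y_t=\mathbf 1_{B_t}+\delta(\theta_t)\sum_i(1+\|x_{t,i}\|)^2.$$

On the event in the theorem, (3) and the assumptions on $\nu$ give $\mathbb E[Y_t\mid\text{past}]\le C\delta(\theta_t)$ for all large $t$. By the conditional Borel–Cantelli lemma for nonnegative variables, $\sum_tY_t<\infty$ almost surely on that event.

Eventually, then, all copies share one slope $\gamma$ at each step. Writing $a$ for their common input vector, the update is

$$w_k\leftarrow w_k-\eta_t\gamma(h\cdot v_k)a,\qquad v_k\leftarrow v_k-\eta_t\gamma(w_k\cdot a)h.$$

This is one linear map applied to every column: $P(\theta_{t+1})=(I-S_t)P(\theta_t)$, with $\|S_t\|\le\|h\|\|a\|\le CY_t$.

Choose $t_0$ so large that this holds from $t_0$ on and $\sum_{t\ge t_0}\|S_t\|<1/2$. The infinite product of the $I-S_t$ is within $e^{1/2}-1<1$ of the identity, so it is invertible. The limit of $P(\theta_t)$ has the same rank as $P(\theta_{t_0})$. The limiting parameter is thus outside $Z$, contradicting $\mathcal M\subset Z$. ∎

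### A.7 Theorem 4(a)

In A.7–A.9, $X\lesssim Y$ means $X\le\Lambda^{C}Y$ for an absolute constant $C$. Write $E=\max_A|h|$ and $z_j(x)=w_j^*\cdot x$.

*Proof.* The upper bound follows from $E\le D(\|y\|+\|v\|)$. For the lower bound it suffices to show $D\lesssim\mathbb EE$.

**Separating kinks.** Fix a unit vector $w$. Its kink on the line is at $t_w=-w\cdot y/(w\cdot v)$. Let $t_j^*$ be the teacher's kinks, and let $s_j$ be the sine of the angle between $w$ and $w_j^*$. For $R$ a large absolute multiple of $\Lambda$, the event

$$|w\cdot x|\le1,\quad |w\cdot u|\le1,\quad |w\cdot v|\ge4,\quad \|v\|\le R$$

has probability $\gtrsim1$. Given $x$, $v$ and $w\cdot u$, the variable $z_j(y+t_wv)/\|w_j^*\|$ is Gaussian with standard deviation $s_j$. With conditional probability at least $1/2$, its absolute value is at least $s_j/(2m)$ for all $j$. So with probability $\gtrsim1$,

$$|w\cdot v|\ge4,\qquad |t_w|\le\tfrac12,\qquad |t_w-t_j^*|\ge\frac{s_j}{2mR}\ \text{ for all }j. \tag{4}$$

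**Directions.** Let $B$ consist of $\pm1$ and the teacher's kinks in $(-1,1)$. Let $t_k$ be the kink of a nonzero student node. The teacher is affine between consecutive points $p<p'$ of $B$, so

$$h(p)+h(p')-2h\Big(\frac{p+p'}2\Big)=\sum_{t_k\in[p,p']}|w_k\cdot v|\operatorname{dist}(t_k,B).$$

The left side is at most $4E$. Sum over the at most $m+1$ intervals, take expectations, and apply (4) to each $w_k/\|w_k\|$. If $\hat w_k=\beta_kw^*_{j(k)}$ is the projection of $w_k$ onto the nearest teacher line, this yields

$$\sum_k\|w_k-\hat w_k\|\lesssim\mathbb EE.$$

**Masses.** Put $P_j=\sum_{j(k)=j}(\beta_k)_+$ and $N_j=\sum_{j(k)=j}(-\beta_k)_+$. The projected student has residual

$$\hat h=\sum_j(P_j+N_j-1)(z_j)_+-\sum_jN_jz_j,$$

and $\mathbb E\max_A|\hat h|\lesssim\mathbb EE$.

By (4) with $w=w_j^*/\|w_j^*\|$, with probability $\gtrsim1$ the kink $t_j^*$ is interior and at distance $\gtrsim1$ from the other points of $B$. A second difference there gives $|P_j+N_j-1|\lesssim\mathbb EE$.

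It follows that $\mathbb E|\sum_jN_jz_j(y)|\lesssim\mathbb EE$. For any vector $p$, the Gaussian noise ensures $\mathbb E|p\cdot y|\ge\sqrt{2/\pi}\,\|p\|$. Taking the inner product of $\sum_jN_jw_j^*$ with $b$ now gives $\sum_jN_j\lesssim\mathbb EE$. Hence also $|P_j-1|\lesssim\mathbb EE$.

If all $P_j>0$, the choice $\lambda_k=(\beta_k)_+/P_{j(k)}$ proves $D\lesssim\mathbb EE$. Otherwise $\mathbb EE\gtrsim1$, and

$$D\le\sum_k\|w_k\|+\sum_j\|w_j^*\|\lesssim1+\mathbb EE\lesssim\mathbb EE.\qquad∎$$

### A.8 Lemma 4

**Lemma 4.** *Let $W^\circ\in\mathcal M_0$ have scales $\lambda_k$, let $D_0=\sum_k\|w_k-w_k^\circ\|$, and let $0<\zeta\le1/(2\Lambda)$. Call $k$ near if $\|w_k-w_k^\circ\|\le\zeta^8\lambda_k$. Let $\bar W\in\mathcal M_0$ have the same assignment, with $\bar\lambda_k\le2\lambda_k$ for near nodes and $\bar\lambda_k=0$ otherwise. There is a random variable $X$ with $\mathbb EX\lesssim\sqrt\zeta D_0^2$ such that every exact update satisfies*

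$$|\langle g,W-\bar W\rangle-E^2|\le X.$$

*Proof.* Let $\gamma_k,\gamma_j^*\in[0,1]$ be the averaged gates at $x'$. Since $g_k=h(x')\gamma_kx'$, direct calculation gives

$$\langle g,W-\bar W\rangle=E^2+h(x')\,r,\qquad r=\sum_k\bar\lambda_k|\gamma_k-\gamma^*_{j(k)}|\,|z_{j(k)}(x')|.$$

If $\gamma_k\ne\gamma^*_{j(k)}$, the two preactivations do not share a strict sign, so

$$\lambda_k|z_{j(k)}(x')|\le\|w_k-w_k^\circ\|\,\|x'\|. \tag{5}$$

In particular $r\le2D_0\|x'\|$. Also $|h(x')|\le D_0\|x'\|$.

**A good event.** Let $G$ be the event that $\|y\|,\|v\|\le1/\zeta$ and, for all $j$ and all $i\ne j$,

$$|z_j(v)|\ge\zeta,\qquad |z_j(y\pm v)|\ge\zeta,\qquad |z_j(y)z_i(v)-z_i(y)z_j(v)|\ge\zeta^2.$$

Given $x$ and $v$ with $|z_i(v)|\ge\zeta$, the last determinant is Gaussian with standard deviation at least $\zeta/\Lambda^2$. Gaussian density bounds and Markov's inequality therefore give $\Pr(G^c)\lesssim\zeta$. On $G^c$ take $X=2D_0^2(\|y\|+\|v\|)^2$. By Cauchy–Schwarz, its contribution to $\mathbb EX$ is $\lesssim\sqrt\zeta D_0^2$.

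**Using stationarity.** Suppose $G$ holds and $h(x')r\ne0$. Some near node has a mismatched gate, so (5) gives $0<|z_j(x')|\le2\zeta^7$ for its teacher node $j$. Thus $x'$ is not an endpoint of $A$.

The determinant is unchanged when $y$ is replaced by $x'$. Hence $|z_i(x')|\ge\zeta^3/(2\Lambda)>2\zeta^7$ for $i\ne j$, and only copies of $j$ contribute to $r$.

Put $M_i=\sum_{j(k)=i}\lambda_k|\gamma_k-\gamma_i^*|$. By (5), $\sum_{i\ne j}M_i\lesssim D_0\zeta^{-4}$. Stationarity says $\sum_k\gamma_kw_k\cdot v=\sum_i\gamma_i^*z_i(v)$, whence

$$\Big|\sum_iz_i(v)\sum_{j(k)=i}\lambda_k(\gamma_k-\gamma_i^*)\Big|\le D_0/\zeta.$$

Since $z_j(x')\ne0$, we have $\gamma_j^*\in\{0,1\}$, and the inner sum for $j$ has absolute value $M_j$. Therefore $M_j\lesssim D_0\zeta^{-6}$, and

$$r\le2M_j|z_j(x')|\lesssim\zeta D_0.$$

On $G$ we can thus take $X\lesssim\zeta D_0^2(\|y\|+\|v\|)$. ∎

### A.9 Theorem 4(b), (c) and Corollary 1

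*Proof of (b).* We may assume $\mathcal L(W)>0$. Let $W^\circ$ attain $D=D(W)$. By (a), we can take $\zeta$ to be a fixed inverse power of $\Lambda$ such that $\mathbb EX\le\mathcal L(W)$ in Lemma 4.

Nodes that are not near have total scale at most $D\zeta^{-8}$. This is at most $1/2$ below an inverse-polynomial loss threshold. Set their scales to zero and renormalize the remaining scales of each teacher node. The resulting $\bar W$ satisfies the conditions of Lemma 4, and $\|W-\bar W\|\lesssim D\lesssim\sqrt{\mathcal L}$.

We use two facts about a semialgebraic integrand with an integrable local Lipschitz bound (Bolte et al., 2023, equation (4), Lemma 2.7 and Theorem 3.10). First, $\partial\mathbb E\ell_A\subset\mathbb E\,\partial\ell_A$. Second, along any absolutely continuous curve, $\frac d{dt}\mathcal L=\langle g,\dot W\rangle$ for all $g\in\partial\mathcal L$, at almost every time.

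The first fact and Lemmas 1 and 4 give $\langle g,W-\bar W\rangle\ge2\mathcal L-\mathcal L=\mathcal L$ for each $g\in\partial\mathcal L(W)$. Hence $\|g\|^2\gtrsim\mathcal L$. By the second, $\frac d{dt}\mathcal L=-\|\dot W\|^2$ along the flow. The loss stays below the threshold and decays as claimed. ∎

*Proof of (c).* Let $W$ lie in a ball of inverse-polynomial radius around the given point, and let $\bar W$ be its Euclidean nearest point in $\mathcal M_0$, at distance $\delta$. For a small enough radius, every scale of $\bar W$ is at least $\Lambda^{-3}/2$.

Apply Lemma 4 with $W^\circ=\bar W$. Since $\delta\le D\le D_0\le\sqrt K\delta$ and $K\le\Lambda$, we can choose $\zeta$ as in (b). Then shrink the radius, keeping it inverse-polynomial, so that all nodes are near. We obtain

$$\mathbb E\langle g,W-\bar W\rangle\ge\mathcal L\gtrsim\delta^2,\qquad \mathbb E\|g\|^2\le KD_0^2\,\mathbb E(\|y\|+\|v\|)^4\lesssim\delta^2.$$

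Lemma 3 completes the proof. ∎

*Proof of Corollary 1.* Let $\mathcal L_0$ be the clean loss. The global convergence theorem of Xu and Du (2023), with its Phase 3 bounds, gives the following for suitable inverse-polynomial initialization scale and step size. With probability $1-\beta$, for all $t\ge\operatorname{poly}(K)$,

$$\frac1{4K}\le\|w_k\|\le\frac4K,\qquad \mathcal L_0\le\frac{\operatorname{poly}(K)}{t^3}.$$

Take $\Lambda=\operatorname{poly}(d,K)$. The residual is $5\|v\|$-Lipschitz along the attack line, so for $0<s\le1$,

$$E\le5s\|v\|+\frac1s\int_{-1}^1|h(y+tv)|\,dt.$$

Since $y+tv\sim N(0,(2+t^2)I)$, homogeneity and A.7 give $D\lesssim\mathbb EE\lesssim s+\sqrt{\mathcal L_0}/s$. Thus $D\lesssim\mathcal L_0^{1/4}$ once $\mathcal L_0\le1$. After polynomially many steps, $W$ is within $\beta\Lambda^{-a}$ of a point of $\mathcal M_0$ with all scales at least $1/(8K)$. Apply (c). ∎

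### A.10 Proposition 1

*Proof.* We begin with two observations.

First, suppose the nonconstant coordinates of $\phi_{l-1}$ have independent gradients at a witness for $j$. Nearby zeros of $z_j^*$ are witnesses too. Their images fill a relatively open part of the vectors in $(w_j^*)^\perp$ with constant coordinate $1$, so they span $(w_j^*)^\perp$. Likewise, independent gradients at one point suffice for $\phi_H$.

Second, for fixed gates the sum in (2) is a rational function of the free parameters. When every merged weight is divided equally among copies, it equals $(|I|/r)\,\partial f^*/\partial a_j^*$, where $r$ is the number of copies of $j$. So (2) holds almost everywhere if this teacher derivative is nonzero.

**(a)** A generic point of each teacher hyperplane in $\Omega$ is a witness, and the first observation applies to $\phi_0$. The coordinates of $\phi_1$ are linearly independent on $\Omega$, since each activation has its own kink.

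**(b)** Generically, the weight matrices of the network formed by teacher and spare nodes have full row rank. Since $\alpha>0$, its layer maps are open, and the gradients within a layer are independent wherever the gates are determined.

Thus $z_j^*$ changes sign near its zero in $\Omega$, and its zero set there contains a $(d-1)$-dimensional piece. Two nodes can share such a piece for only finitely many values of the bias of the later node (either node, within one layer). Generic points of the piece therefore lie on no other boundary. For each gate pattern, the teacher derivative is a nonzero polynomial in the teacher's weights. Both observations now apply.

**(c)** By Wendel (1962), $n$ independent standard Gaussian vectors positively span $\mathbb R^p$ with probability $\Pr[\operatorname{Bin}(n-1,\frac12)\ge p]$. Except with probability $C\sum_{l<H}e^{-cm_l}$, the columns of each matrix between hidden layers therefore positively span, even after any one column is deleted.

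On this event, any preactivation vector in layer $l+1$ can be produced by positive activations in layer $l$, with one designated activation set to zero if desired. Working downward from layer $H$, we find for each $j$ a first-layer preactivation vector at which $z_j^*=0$ and all other nodes are strictly active. We also find one at which all nodes are active. These finitely many vectors do not depend on the first-layer parameters or on $d$.

Let $W_1$ be the first-layer matrix. By the law of large numbers, the support function of $W_1[-\rho,\rho]^d$ is $\rho\sqrt{2d/\pi}\,(1+o(1))$ in probability, uniformly over unit directions. The preactivations at the center of $\Omega$ are bounded in probability. With probability $1-o(1)$, all the required vectors are therefore attained in $\Omega$.

Almost surely the matrices have full row rank and the teacher derivatives at these points are nonzero. The two observations give regularity. ∎
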